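# Performance Bounds for Multiple Faults Estimation: A Short Proof and Four Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van der Ploeg, Alirezaei, van de Wouw and Mohajerin Esfahani estimate a scalar additive fault and a scalar multiplicative fault that enter a linear system through one channel. Their filter regresses a residual on a known signal, used either directly or after a dynamic pre-filter, and their two main theorems bound the resulting errors. We derive both bounds from one identity and the triangle inequality. The setting is theirs: the residual filter is stable, has distinct real poles and unit static gain, and is at rest when the fault starts, and the regressor is not constant over the regression window. As printed in the arXiv version, the two bounds are false. The first needs one correction and the second needs four. We prove the corrected bounds at every time after the onset and show by examples that no correction can be omitted. The same identity gives exponential convergence of the pre-filtered estimator for eventually constant faults, provided that the regression remains uniformly well conditioned.

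## 1. Introduction

A residual generator is a filter that removes unknown states and disturbances from measured data while retaining the effect of faults. For differential-algebraic models it can be built from polynomial null spaces [3, 4]. If a bias $f_{\rm a}$ and a gain error $f_{\rm m}$ act through the same channel, the residual sees only the combination $f_{\rm a}+E(z)f_{\rm m}$, where $E(z)$ is a known signal. Van der Ploeg et al. [1] separate the two faults by least squares over a moving window. Their main results, Theorems 3.5 and 3.7, bound the error in terms of empirical means and standard deviations.

Related later work treats parameter-varying models [2] and active estimation of multiplicative faults [5]; we did not have access to the text of [5]. We know of no proof of the two theorems other than the one in [1]. It uses two regression inequalities, a state-space step-response calculation, an $\mathcal H_\infty$ gain estimate and two variance inequalities, followed by a separate argument for each theorem.

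**Problem statement.** *Prove both performance bounds of [1], with their explicit constants, by a single elementary argument.*

**Our contributions.** All results are under Assumption 2.1 below and require a regressor that is not constant over the window.

1. We prove one inequality that covers both pre-filters (Proposition 3.1). It implies both bounds of [1] in corrected form (Theorem 3.2). The proof uses no result of [1], no frequency-domain estimate and no step-response calculation.
2. We show that the printed bounds fail and that each of the four corrections is needed (Section 5). Each correction agrees with an intermediate statement in [1].
3. For the dynamic pre-filter, we extend the exponentially decaying bound of [1] from constant faults to eventually constant faults (Corollary 3.4).

The estimator, the constants and the form of the bounds are due to [1]. So are the use of the Gram matrix and the idea of centring a signal at its mean since the onset. Our estimate of a convolution is the textbook proof of Young's inequality [6]. Filtering a regressor so that constant parameters pass through the filter is classical in adaptive control, where it underlies the swapping lemma [7, 8]. What we add is the arrangement described in Section 2.3, which makes the auxiliary lemmas and the separate treatment of the two pre-filters unnecessary.

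Section 2 fixes the setting, Section 3 states the results and Section 4 proves them. Section 5 contains the counterexamples.

**Notation.** Signals are indexed by the integers, and $\mathfrak q$ is the forward shift. At the current time $k$, write $\mathbf x_s=(x(k),\dots,x(k-s+1))^\intercal$ and let $\mathbf 1$ be the vector of ones. The mean and standard deviation of the last $s$ samples are
$$\mu_s[x]=\tfrac1s\mathbf 1^\intercal\mathbf x_s,\qquad V_s[x]=\tfrac1{\sqrt s}\big\|\mathbf x_s-\mu_s[x]\mathbf 1\big\|_2 .$$
For a finite set $I$ of times, $\|x\|_I^2=\sum_{t\in I}x(t)^2$. We use $0^0=1$. Statement numbers quoted from [1] refer to its arXiv version of April 2022.

## 2. Problem description and outline of the approach

### 2.1. Model and estimation filter

The model is
$$H(\mathfrak q)[x]+L(\mathfrak q)[z]+F(\mathfrak q)[f_{\rm a}+E(z)f_{\rm m}]=0 .$$
Here $H,L,F$ are polynomial matrices, $x$ is unknown, $z$ is measured, and $f_{\rm a},f_{\rm m},E(z)$ are scalar. We write $f=(f_{\rm a},f_{\rm m})^\intercal$ and abbreviate $E(z(t))$ to $E(t)$. The filter of [1] has three blocks.

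*Fault detection.* Given a stable polynomial $a$, a linear program selects a polynomial row $N$ with $NH=0$ and $N(1)F(1)=-a(1)$. The residual $r=a^{-1}NL[z]$ then satisfies
$$r=\mathcal T[f_{\rm a}+Ef_{\rm m}],\qquad \mathcal T=-NF/a,\qquad \mathcal T(1)=1. \tag{1}$$

**Assumption 2.1.** The filter $\mathcal T$ is proper, and $a$ has distinct real roots $p_1,\dots,p_d$ in $(-1,1)$. The fault starts at $k_0$, in the sense that $f(t)=0$ for $t\le k_0$. The residual in (1) is the response from rest.

This is the setting in which the proofs of [1] operate. Let $p$ be a root of largest modulus, and expand
$$\mathcal T-1=g_0+\sum_{i=1}^d\frac{\rho_i}{\mathfrak q-p_i}.$$
For a regression horizon $n$, the constants of [1] are
$$\mathcal C_0=\sqrt{n\textstyle\sum_i\rho_i^2},\qquad \mathcal C_1=\frac{\sqrt{nd\sum_i\rho_i^2}}{1-|p|},\qquad \mathcal C_2=|g_0|+\sum_i\frac{|\rho_i|}{1-|p_i|}.$$

*Pre-filter.* The static pre-filter produces $e=E$. The dynamic pre-filter produces $e=\mathcal T[E]$ through the realization
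$$X_i(t+1)=p_iX_i(t)+E(t),\qquad e(t)=(1+g_0)E(t)+\sum_i\rho_iX_i(t). \tag{2}$$
Its state at the first faulty sample, $X^0=X(k_0+1)$, is arbitrary. In the static case we set $X^0=0$.

*Fault isolation.* When $V_n[e]>0$, the estimate is
$$\widehat f=\phi^\dagger\mathbf r_n,\qquad \phi=[\mathbf 1,\ \mathbf e_n],\qquad \phi^\dagger=(\phi^\intercal\phi)^{-1}\phi^\intercal .$$
We put $\mathcal C_e=\sqrt{1+\mu_n^2[e]+V_n^2[e]}$, which is called $\mathcal C_n(\mathbf e_n)$ in [1].

We have fixed three conventions that are not uniform in [1]:

- The columns of $\phi$ are ordered to match $f$.
- The $\rho_i$ are the residues at the poles. The residue formula in [1] corresponds to factors $\mathfrak q+p_i$.
- The time $k_0$ is the last fault-free sample, so the latest $k-k_0$ samples contain the whole fault. The bounds fail under the other reading (Example 5.1).

### 2.2. The existing argument

The proof in [1] compares $r$ with the time-varying signal $f_{\rm a}+ef_{\rm m}$, which requires two regression estimates. Each input of $\mathcal T-1$ is then split into a step and a fluctuation. The step is treated in state space and the fluctuation in the frequency domain. For the dynamic pre-filter, a further four-term decomposition exchanges $\mathcal T$ with multiplication by $f_{\rm m}$.

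### 2.3. Outline of the proposed proof

We compare $r$ directly with $\mu_n[f_{\rm a}]+\mu_n[f_{\rm m}]e$. These coefficients are constants, so they commute with the filter. The choice of pre-filter then amounts to the choice of one number $c$.

The impulse response of $\mathcal T-1$ sums to zero. Hence we may subtract any constant from its input, at all times including those before the fault. After the mean is subtracted, a delayed copy of the window is controlled by the standard deviation unless it reaches back to the fault-free past. The delays that reach so far have exponentially small total weight. Thus one triangle inequality produces both the variance term and the transient term.

## 3. Performance bounds: main results

Throughout this section Assumption 2.1 holds, $k>k_0$ and $V_n[e]>0$. Put
$$m=k-k_0,\qquad \ell=\max\{m-n,0\}.$$

### 3.1. A bound common to both pre-filters

**Proposition 3.1 (Common bound).** *Let $c=0$ for the static pre-filter, and let $c$ be the number $\mu_n[f_{\rm m}]$ for the dynamic one. Define*
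$$u(t)=f_{\rm a}(t)+\big(f_{\rm m}(t)-c\big)E(t)\ \ \text{for } t>k_0,\qquad u(t)=0\ \ \text{for } t\le k_0,$$
*and $\eta=\max\{\|\mathbf e_n\|_\infty,\|\mathbf E_n\|_\infty\}$. Then*
$$\big\|\widehat f-\mu_n[f]\big\|_2\le\frac{\mathcal C_e}{V_n[e]}\left(V_n[f_{\rm a}]+\eta V_n[f_{\rm m}]+\mathcal C_2\sqrt{\frac mn}\,V_m[u]+\frac{\mathcal C_1|\mu_m[u]|+\mathcal C_0|c|\,\|X^0\|_2}{\sqrt n}\,|p|^\ell\right). \tag{3}$$

The proof is in Section 4.1. Separating the two faults in $\mu_m[u]$ and $V_m[u]$ gives the main theorem.

### 3.2. Static and dynamic pre-filters

**Theorem 3.2 (Theorems 3.5 and 3.7 of [1], corrected).**

*(I) With the static pre-filter,*
$$\big\|\widehat f-\mu_n[f]\big\|_2\le\frac1{V_n[e]}\Big(\alpha_0|p|^\ell+\alpha_1V_m[f_{\rm a}]+\alpha_2V_m[f_{\rm m}]+\alpha_3\Big),$$
*where*
$$\begin{aligned}
\alpha_0&=\mathcal C_1\frac{\mathcal C_e}{\sqrt n}\big(|\mu_m[f_{\rm a}]|+|\mu_m[ef_{\rm m}]|\big),\\
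\alpha_1&=\mathcal C_2\mathcal C_e\sqrt{m/n},\\
\alpha_2&=\mathcal C_2\mathcal C_e\sqrt{m/n}\,\big(\sqrt m\,V_m[e]+|\mu_m[e]|\big),\\
\alpha_3&=\mathcal C_e\Big(V_n[f_{\rm a}]+V_n[f_{\rm m}]\,\|\mathbf e_n\|_\infty+\mathcal C_2\sqrt{m/n}\,|\mu_m[f_{\rm m}]|\,V_m[e]\Big).
\end{aligned}$$

*(II) With the dynamic pre-filter,*
$$\big\|\widehat f-\mu_n[f]\big\|_2\le\frac1{V_n[e]}\Big(\beta_0|p|^\ell+\beta_1V_m[f_{\rm a}]+\beta_2V_m[f_{\rm m}]+\beta_3\Big),$$
*where*
$$\begin{aligned}
\beta_0&=\frac{\mathcal C_e}{\sqrt n}\Big(\mathcal C_1\big(|\mu_m[f_{\rm a}]|+\big|\mu_m[Ef_{\rm m}]-\mu_m[E]\mu_n[f_{\rm m}]\big|\big)+\mathcal C_0|\mu_n[f_{\rm m}]|\,\|X^0\|_2\Big),\\
\beta_1&=\mathcal C_2\mathcal C_e\sqrt{m/n},\\
\beta_2&=\mathcal C_2\mathcal C_e\sqrt{m/n}\,\big(\sqrt m\,V_m[E]+|\mu_m[E]|\big),\\
\beta_3&=\mathcal C_e\Big(V_n[f_{\rm a}]+V_n[f_{\rm m}]\big(\|\mathbf e_n\|_\infty+\|\mathbf e_n-\mathbf E_n\|_\infty\big)+\mathcal C_2\sqrt{m/n}\,\big|\mu_m[f_{\rm m}]-\mu_n[f_{\rm m}]\big|\,V_m[E]\Big).
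\end{aligned}$$

The proof is in Section 4.2.

**Remark 3.3 (Differences from the printed statements).** With the conventions of Section 2.1, Theorem 3.2 differs from [1] in four places only.

| | Printed in [1] | Corrected | Support within [1] | Counterexample |
|---|---|---|---|---|
| Exponent in (I) and (II) | $k-k_0$ | $\ell$ | Lemma 3.4 and Corollary 3.6 have $k-n-k_0$ | 5.1 |
| Signal in $\beta_2$ | $e$ | $E$ | The proof of Theorem 3.7 obtains $E$ | 5.2 |
| State in $\beta_0$ | $X(k-k_0)$ | $X^0$ | That proof and Corollary 3.8 use the state at the onset | 5.3 |
| Mean in $\beta_0$ | $\mu_n[f_{\rm a}]$ | $\mu_m[f_{\rm a}]$ | Lemma 3.4 gives the mean since the onset | 5.4 |

For $m\ge2n$, the bound also holds with the printed $\mu_n[f_{\rm a}]$ (Remark 4.1).

### 3.3. Eventually constant faults

The quantity $\sqrt m\,V_m[f_{\rm a}]$ never decreases with time. Theorem 3.2 therefore does not show convergence for a fault that ramps up and then settles, as in the vehicle study of [1]. Our proof covers this case as well.

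**Corollary 3.4 (Eventually constant faults).** *Use the dynamic pre-filter, and suppose that $f(t)=f^\star$ for all $t>k_1$, where $k_1\ge k_0$. Define $u$ with $c=f^\star_{\rm m}$ and put $M=\max_{t\le k_1}|u(t)-f^\star_{\rm a}|$. Then, for $k\ge k_1+n$,*
$$\|\widehat f-f^\star\|_2\le\frac{\mathcal C_e}{\sqrt n\,V_n[e]}\Big(\mathcal C_1M+\mathcal C_0|f^\star_{\rm m}|\,\|X^0\|_2\Big)|p|^{k-k_1-n}.$$

The number $M$ is finite and independent of $k$, so the error decays exponentially if $\mathcal C_e/V_n[e]$ stays bounded. For $k_1=k_0$ we have $M=|f^\star_{\rm a}|$, which gives Corollary 3.8 of [1] with the corrected exponent.

## 4. Proofs of the main results

Shift time so that $k_0=0$ and $k=m$. Let $(\bar f_{\rm a},\bar f_{\rm m})^\intercal$ be the constant vector $\mu_n[f]$. The regression window is $W=\{m-n+1,\dots,m\}$, and its part after the onset is $W^+=\{\ell+1,\dots,m\}$.

The impulse response of $\mathcal T-1$ consists of $g_0$ and $g_j=\sum_i\rho_ip_i^{j-1}$ for $j\ge1$. From $\mathcal T(1)=1$, the geometric series and $\sum_i|\rho_i|\le\sqrt{d\sum_i\rho_i^2}$, we get
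$$\sum_{j\ge0}g_j=0,\qquad \sum_{j\ge0}|g_j|\le\mathcal C_2,\qquad \sqrt n\sum_{j>s}|g_j|\le\mathcal C_1|p|^s\quad(s=0,1,\dots). \tag{4}$$

### 4.1. Proof of the common bound

*Step 1: reduction to the misfit.* Let $\varepsilon=r-\bar f_{\rm a}-\bar f_{\rm m}e$. Since $\phi^\dagger\phi=I$, we have $\widehat f-\mu_n[f]=\phi^\dagger\boldsymbol\varepsilon_n$. The $2\times2$ matrix $\phi^\intercal\phi$ has trace $n\mathcal C_e^2$ and determinant $n^2V_n^2[e]$. Hence $\|\phi^\dagger\|_2^2\le\operatorname{tr}\big((\phi^\intercal\phi)^{-1}\big)=\mathcal C_e^2/(nV_n^2[e])$, and
$$\big\|\widehat f-\mu_n[f]\big\|_2\le\frac{\mathcal C_e}{\sqrt n\,V_n[e]}\,\|\varepsilon\|_W. \tag{5}$$

*Step 2: the identity.* Put $\xi(t)=\sum_i\rho_ip_i^{t-1}X_i^0$. For $t\ge1$, equations (1) and (2) give
$$\begin{aligned}
r(t)&=(f_{\rm a}+Ef_{\rm m})(t)+\sum_{j=0}^{t-1}g_j\,(f_{\rm a}+Ef_{\rm m})(t-j),\\
\bar f_{\rm m}e(t)&=\bar f_{\rm m}E(t)+c\sum_{j=0}^{t-1}g_jE(t-j)+c\,\xi(t).
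\end{aligned}$$
The second line also holds for the static pre-filter, where $c=0$. Subtract the two lines and use $\sum_jg_j=0$. For every constant $\nu$ and every $t\ge1$,
$$\varepsilon(t)=\big(f_{\rm a}(t)-\bar f_{\rm a}\big)+E(t)\big(f_{\rm m}(t)-\bar f_{\rm m}\big)+\sum_{j\ge0}g_j\big(u(t-j)-\nu\big)-c\,\xi(t). \tag{6}$$
For $t\le0$ we have $r=f_{\rm a}=f_{\rm m}=0$. There (6) holds with $e$ in place of $E$ and with the last two terms deleted.

*Step 3: the triangle inequality.* The set $W^+$ has at most $n$ points, so Cauchy–Schwarz gives $\|\xi\|_{W^+}\le\mathcal C_0\|X^0\|_2|p|^\ell$. Taking norms in (6) yields
$$\|\varepsilon\|_W\le\sqrt n\,\big(V_n[f_{\rm a}]+\eta V_n[f_{\rm m}]\big)+\sum_{j\ge0}|g_j|\,\|u-\nu\|_{W^+-j}+\mathcal C_0|c|\,\|X^0\|_2|p|^\ell. \tag{7}$$

Choose $\nu=\mu_m[u]$. On $\{1,\dots,m\}$ the signal $u-\nu$ has norm $\sqrt m\,V_m[u]$, and at earlier times it equals $-\nu$. The shifted window $W^+-j$ contains earlier times only if $j>\ell$. Therefore
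$$\|u-\nu\|_{W^+-j}\le\sqrt m\,V_m[u]+\begin{cases}0,&j\le\ell,\\ \sqrt n\,|\nu|,&j>\ell.\end{cases} \tag{8}$$
By (4), the sum in (7) is at most $\mathcal C_2\sqrt m\,V_m[u]+\mathcal C_1|\mu_m[u]|\,|p|^\ell$. Together with (5), this proves (3). ∎

### 4.2. Proofs of the theorem and the corollary

*Proof of Theorem 3.2.* On $\{1,\dots,m\}$,
$$u=f_{\rm a}+E\,\big(f_{\rm m}-\mu_m[f_{\rm m}]\big)+\big(\mu_m[f_{\rm m}]-c\big)E,\qquad |E|\le\sqrt m\,V_m[E]+|\mu_m[E]|.$$
Since $V_m$ is a seminorm bounded by the root mean square,
$$V_m[u]\le V_m[f_{\rm a}]+\big(\sqrt m\,V_m[E]+|\mu_m[E]|\big)V_m[f_{\rm m}]+\big|\mu_m[f_{\rm m}]-c\big|\,V_m[E].$$
Also,
$$|\mu_m[u]|\le|\mu_m[f_{\rm a}]|+\big|\mu_m[Ef_{\rm m}]-c\,\mu_m[E]\big|,\qquad \eta\le\|\mathbf e_n\|_\infty+\|\mathbf e_n-\mathbf E_n\|_\infty .$$
Insert these three inequalities in (3). The case $c=0$, $e=E$ is (I), and the case $c=\mu_n[f_{\rm m}]$ is (II). ∎

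*Proof of Corollary 3.4.* Here $\mu_n[f]=f^\star$ and $V_n[f_{\rm a}]=V_n[f_{\rm m}]=0$. Take $\nu=f^\star_{\rm a}$ in (7), and put $s=k-k_1-n\le\ell$. The signal $u-\nu$ vanishes after $k_1$ and is bounded by $M$. Thus $\|u-\nu\|_{W^+-j}$ is zero for $j\le s$ and at most $\sqrt n\,M$ otherwise. Apply (4) and (5). ∎

**Remark 4.1 (The printed mean for $m\ge2n$).** This remark is not used above. Split $u=f_{\rm a}+(u-f_{\rm a})$ in (6), centre each part at its own mean $\mu_m$, and treat the second part as in Step 3.

For the first part, let $\nu=\mu_m[f_{\rm a}]$. Define $w=f_{\rm a}-\nu$ for $t\ge1$ and $w=\bar f_{\rm a}-\nu$ for $t\le0$. If $j>\ell\ge n$, then $W-j$ is disjoint from $W$. Since $n(\bar f_{\rm a}-\nu)^2\le\|f_{\rm a}-\nu\|_W^2$, it follows that $\|w\|_{W-j}\le\sqrt m\,V_m[f_{\rm a}]$.

The signals $f_{\rm a}-\nu$ and $w$ differ only for $t\le0$, and there by $\bar f_{\rm a}$. So (8) holds for $f_{\rm a}$ with $\sqrt n\,|\bar f_{\rm a}|$ in place of $\sqrt n\,|\nu|$. The proof of Theorem 3.2 then gives (II) with $\mu_n[f_{\rm a}]$ in $\beta_0$.

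## 5. Case study: why the corrections are needed

Every filter $\mathcal T=b/a$ satisfying Assumption 2.1 and $\mathcal T(1)=1$ occurs in the model class, together with every signal $E$. Indeed, take $z=(y,v)$, $H=0$, $L=[-1,\ 0]$, $F=1$, $E(z)=v$ and $N=-b$. We may therefore specify $\mathcal T$ and the signals directly.

In all examples $k_0=0$. Each one violates the printed bound, and also the bound in which only the correction under discussion is undone.

**Example 5.1 (The exponent).** Let $\mathcal T=(1-p)/(\mathfrak q-p)$ with $0<p<1$, and let $n=2\le k$. Take $f_{\rm m}=0$ and $f_{\rm a}(t)=1$ for $t\ge1$. Choose $E$ so that $e(k)=1$ and $e(k-1)=-1$, which is possible with either pre-filter.

Then $r(t)=1-p^{t-1}$ for $t\ge1$, and $\phi/\sqrt2$ is orthogonal. The error is therefore at least $p^{k-2}/\sqrt2$. We have $V_n[e]=1$ and $\alpha_0=\beta_0=\sqrt2$, and all other terms of the bounds vanish. Both printed bounds equal $\sqrt2\,p^k$ and fail for $p=1/2$. Letting $p\to0$ shows that $\ell$ cannot be replaced by $\ell+\delta$ for any $\delta>0$.

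If a fault at time $k_0$ itself were allowed, we could instead take $f_{\rm a}$ to be a unit pulse at time $0$. Every fault moment in the bounds would vanish, although $\widehat f\ne0$. This explains our convention for the onset.

**Example 5.2 (The signal in $\beta_2$).** Let $\mathcal T=(\mathfrak q+1)/(2\mathfrak q)$, $n=2$, $k=4$ and $f_{\rm a}=0$. Take
$$\big(f_{\rm m}(1),\dots,f_{\rm m}(4)\big)=(1,-1,0,0),\qquad \big(E(0),\dots,E(4)\big)=(R,-R,R,-R,R+2).$$
Then $(e(1),\dots,e(4))=(0,0,0,1)$, so $\widehat f_{\rm a}=r(3)=-R/2$, whereas $\mu_n[f]=0$. Since $p=0$ and $\beta_3=0$, only the term containing $\beta_2$ remains. With $e$ in place of $E$, this term does not depend on $R$. The bound fails for large $R$.

**Example 5.3 (The state in $\beta_0$).** Let $\mathcal T=1/\mathfrak q$, so that $X(t)=e(t)=E(t-1)$, and let $n=k=2$. Take $f_{\rm a}=0$, $f_{\rm m}(t)=1$ for $t\ge1$, and let $E$ be a unit pulse at time $0$. Then $r=0$ and $V_n[e]>0$, so $\widehat f=0$ and the error is $1$. With $X(k-k_0)=X(2)=0$ in place of $X^0=1$, the bound is $0$.

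**Example 5.4 (The mean in $\beta_0$).** Let $\mathcal T=2-(1-p)/(\mathfrak q-p)$ with $p=0.99$, and let $n=10$ and $k=1$. Take $f_{\rm m}=0$, $f_{\rm a}(1)=1$ and $E(1)=1/2$, with $E$ and $X$ zero at earlier times. Then $\mathbf e_n=(1,0,\dots,0)^\intercal$ and $\mathbf r_n=2\mathbf e_n$. Thus $\widehat f=(0,2)^\intercal$, and the error exceeds $2$.

Here $V_n[e]=V_n[f_{\rm a}]=0.3$, $\mathcal C_e=\sqrt{1.1}$ and $\mathcal C_1=\sqrt{10}$. With $\mu_n[f_{\rm a}]=0.1$ in $\beta_0$, the bound is
$$\frac{\sqrt{1.1}}{0.3}\,\big(0.1\,p^s+0.3\big)<1.5$$
for each of the exponents $s=m$, $s=\ell$ and $s=m-n$.

## 6. Conclusion and future directions

Both performance bounds of [1], once corrected, follow by taking norms in the identity (6). The static and dynamic pre-filters differ only in the constant $c$. The free constant $\nu$ gives the mean–variance bounds for one choice and the bound for eventually constant faults for another.

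We have not determined whether the printed mean $\mu_n[f_{\rm a}]$ can be kept when $n<m<2n$. It would also be useful to choose $\nu$ in (7) according to the weights $|g_j|$, so as to obtain sharper bounds for slowly drifting faults.
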